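\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\rnd}{\operatorname{rnd}}
\newcommand{\ulp}{\operatorname{ulp}}
\newcommand{\VRR}{\mathrm{VRR}}
\newcommand{\NMSE}{\mathrm{NMSE}}
\newcommand{\hs}{\hat s}
\newcommand{\cN}{\mathcal{N}}
\title{Rounding Drift and the Accumulation Bit-Width\\ of Zero-Mean Dot Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical analyses of low-precision training prescribe about $\frac12\log_2 n$ mantissa bits for accumulating $n$ zero-mean product terms. They assume that rounding is unbiased. We remove this assumption and analyze recursive round-to-nearest summation itself, for i.i.d.\ bounded zero-mean terms and an unbounded exponent range. For every such distribution we give a necessary and sufficient condition for the partial sums to be asymptotically accurate. The condition involves one explicit function, the drift $b(h)$ caused by rounding to a grid of spacing $h$. When this drift has one sign and order $h^\alpha$ with $\alpha>1$, we obtain an asymptotic formula for the variance retention ratio, the second moment of the computed sum divided by that of the exact sum. The ratio has a sharp knee, where it jumps from one to infinity. The width needed for mean square accuracy is then
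$\frac{\alpha+1}{2\alpha}\log_2 n+\frac{\alpha-1}{2\alpha}\log_2\log_2 n+O(1)$.
The leading coefficient is $3/4$ for a class of products of ReLU activations and skewed errors. It is $2/3$ for floating-point terms rounded from a density with nonzero slope at the origin. Every value between $1/2$ and $1$ occurs.
\end{abstract}

\section{Introduction}
Once the operands of a dot product have been quantized to a few bits, the accumulator becomes the expensive part of a multiply-accumulate unit. A designer therefore needs to know how its mantissa width $m$ must grow with the accumulation length $n$.

\citet{sakr} posed this question for independent zero-mean product terms of equal variance, each with $m_p$ mantissa bits. They introduced the variance retention ratio (VRR), which compares the second moments of the computed and exact sums. Under several modeling assumptions, one being that rounding is unbiased, they derived a formula for the VRR in terms of $n$, $m_p$ and $m$. The formula never exceeds one, and for fixed $m_p$ it tends to one whenever $m\ge(\frac12+\varepsilon)\log_2 n$. The mechanism behind it is swamping: a partial sum of size $\sqrt n$ has a last place of size $2^{-m}\sqrt n$, and terms below that size are lost.

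We show that a real accumulator can fail much earlier, and for a different reason. A zero-mean term need not have mean zero after it is rounded to the last place of the partial sum. The resulting drift is tiny, but it feeds on itself. As the sum moves in the direction of the drift, the grid gets coarser and the drift gets stronger. The sum then runs away to a size of order $2^m$, at lengths where the exact sum is far too small to swamp a typical term.

This distinction is relevant to training. With sign-symmetric random weights, the terms of a forward accumulation are symmetric and their drift vanishes. In a gradient accumulation at a stationary point, the per-example gradients have mean zero but need not be symmetric. We will see that a logistic loss with unbalanced labels can already require $\frac34\log_2 n$ bits.

\subsection{Related Works}
Probabilistic rounding error analysis usually models the errors as independent or mean independent variables of mean zero \citep{hm19,ipsen,hallman}. Stochastic rounding satisfies the second model \citep{connolly}. For bounded zero-mean data, this model gives an error of order $n2^{-m}$ \citep{hm20}, which again leads to $\frac12\log_2 n$ bits. \citet{sao} develop the corresponding second-moment theory for reduction trees. Their round-to-nearest experiments agree with it for centered inputs and show bias for positive inputs. \citet{bhola} allow a bias within the error model. Stagnation in sums of positive numbers is well known; see \citet{mikaitis} for a recent treatment. For random signs, \citet{jeendgar} give an exact state-space recursion for the mean square error of round-to-nearest and exhibit the bias that arises at a power of two. To our knowledge, the precision threshold of an actual accumulator has not been determined for general bounded zero-mean terms.

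Several of our tools are classical. The mean error of a single uniform quantizer is studied in quantization theory \citep{widrow}. Removing a drift by a change of scale is standard for diffusions \citep{zvonkin}, and so is the fact that a drift concentrated near a point produces skew Brownian motion \citep{harrison,legall}. Our rate function is a one-dimensional action in the sense of \citet{fw}. We prove the discrete versions that we need.

\subsection{Contributions}
All results concern recursive summation of bounded i.i.d.\ terms with an unbounded exponent range, and none assumes anything about the rounding errors. Theorem~\ref{thm:criterion} characterizes, for every bounded zero-mean distribution, the lengths up to which the accumulator is accurate in probability. Theorem~\ref{thm:vrr} gives the VRR of distributions whose drift has one sign and follows a power law. For these, Corollary~\ref{cor:knee} locates the knee up to a factor $1+o(1)$ in length, and the required width up to $O(1)$ bits. Lemma~\ref{lem:examples} shows that such distributions arise naturally. Two further corollaries concern exact chunks of fixed size and the reversal of a weak signal.

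\section{Background on Floating-Point Arithmetic}
\textbf{Floating-point representation:} The numbers with $m\ge1$ mantissa bits are
\[
F_m=\{0\}\cup\{\pm2^j(1+i2^{-m}):\ j\in\Z,\ 0\le i<2^m\}.
\]
As in \citet{sakr}, the exponent is not restricted. Put $u=2^{-m}$. On the binade $2^j\le|x|<2^{j+1}$ the spacing is $\ulp(x)=u2^j$. The map $\fl_m$ rounds to the nearest element of $F_m$, and $\rnd$ rounds to the nearest integer. Both break ties to even.

\noindent\textbf{Floating-point accumulation:} The terms $p_1,p_2,\dots$ are independent copies of a variable $p$ with
\[
|p|\le R,\qquad \E p=0,\qquad \E p^2=\sigma^2>0,
\]
where $R\ge1$. The exact and computed sums start at zero and satisfy
\[
s_t=s_{t-1}+p_t,\qquad \hs_t=\fl_m(\hs_{t-1}+p_t).
\]
One step moves $\hs$ by at most $2R$, and a state with $u|x|>4R$ never moves. Hence
\begin{equation}\label{eq:cap}
|\hs_t|\le 6R\,2^m\quad\text{for all }t.
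\end{equation}
We measure quality by the VRR and the normalized mean square error,
\[
\VRR=\frac{\E\hs_n^2}{n\sigma^2},\qquad \NMSE=\frac{\E(\hs_n-s_n)^2}{n\sigma^2}.
\]
The second moment is the quantity that \citet{sakr} compute; under their unbiasedness assumption it equals the variance.

The law of $p$ is fixed, and limits are taken as $m\to\infty$ with $n=n(m)$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on this law.

\section{Accumulation Drift}
Suppose that the partial sum lies on a grid of spacing $h$, a power of two. The error of the next addition depends only on the incoming term, except at a tie, where the parity of the partial sum matters. Ties cannot be neglected when the terms have few mantissa bits. Define
\[
\tau=\Pr(p/h\in\Z+\tfrac12),\qquad
\omega=\Pr(p/h\notin\Z+\tfrac12,\ \rnd(p/h)\text{ odd}),\qquad
\rho=\frac{\tau}{\tau+2\omega},
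\]
with $\rho=0$ if $\tau=0$. Let $e_\rho(y)=\rnd(y)-y$ for $y\notin\Z+\frac12$, and $e_\rho(y)=\rho\,(\rnd(y)-y)$ for $y\in\Z+\frac12$. The \emph{rounding drift} of $p$ is
\begin{equation}\label{eq:b}
b(h)=h\,\E\,e_\rho(p/h).
\end{equation}
The factor $\rho$ accounts for the long-run excess of even over odd partial sums. Always $|b(h)|\le h/2$. Since $e_\rho$ is odd, $b$ vanishes for symmetric laws.

For $\alpha>1$, we call $p$ \emph{skewed of order $\alpha$} if there is $h_0>0$ such that, over all powers of two $h\le h_0$, the drift $b(h)$ has a constant sign and $|b(h)|\asymp h^\alpha$. We denote that sign by $\varsigma$.

\begin{lemma}\label{lem:examples}
Let $p$ be bounded with mean zero.
\begin{enumerate}
\item[(i)] Suppose that $p$ has a density $f$, apart from a possible atom at $0$. Suppose that $\psi(y)=f(y)-f(-y)$ is absolutely continuous on $(0,\infty)$ with integrable derivative, and that $\psi(0+)\ne0$. Then $b(h)\sim-\psi(0+)h^2/24$, so $p$ is skewed of order $2$.
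\item[(ii)] Suppose that $p=\fl_{m_p}(Z)$ with $m_p\ge1$ fixed, where $Z$ has a density $f$ that is differentiable at $0$ with $f'(0)\ne0$. Then $p$ is skewed of order $3$.
\item[(iii)] For every $\alpha>1$, some such $p$ with values in $\{0\}\cup\{\pm2^j:j\in\Z\}$ is skewed of order $\alpha$.
\end{enumerate}
\end{lemma}
Appendix~\ref{app:examples} contains the proof.

Case (i) includes gradient terms $p=AG$ of the following kind. The activation $A\ge0$ is bounded and may have an atom at zero. On $(0,\infty)$ it has an absolutely continuous density $g$ with integrable derivative and $g(0+)>0$, as one expects after a ReLU. The error $G$ is bounded, zero-mean and independent of $A$, with $\E|G|^{-1}<\infty$. Then $\psi(y)=\E[g(y/|G|)/G]$, so
\[
\|\psi'\|_1\le\|g'\|_1\,\E|G|^{-1},\qquad \psi(0+)=g(0+)\,\E[1/G].
\]
Thus $p$ is skewed of order $2$ whenever $\E[1/G]\neq0$. For example, take the logistic residual $G=Y-\pi$ with $Y\sim\text{Bernoulli}(\pi)$ and $0<\pi<1$. Here $\E[1/G]=\frac{\pi}{1-\pi}-\frac{1-\pi}{\pi}$, which vanishes only for balanced labels.

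\section{Mantissa Precision Requirements Analysis}
Write $\beta(x)=b(\ulp(x))$ for the drift at the real number $x$, with $\beta(0)=0$. This function is even, depends on $m$, and is constant on each binade.

\subsection{Accuracy Criterion}
We first treat all distributions at once. Define the accumulated drift
\[
V(x)=\frac1{\sigma^2}\int_0^x\beta(y)\,dy .
\]
\begin{theorem}\label{thm:criterion}
Let $p$ be bounded with mean zero and positive variance. For any sequence $n=n(m)$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, $\ \max_{1\le t\le n}\Pr(|\hs_t-s_t|>\varepsilon\sqrt t)\to0$.
\item[(ii)] $n/4^m\to0$, and $\max_{0\le x\le K\sqrt n}|V(x)|\to0$ for every fixed $K$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:criterion} contains the proof. The first condition in (ii) excludes swamping, and the second excludes drift. By the theorem there is no third way to fail.

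For a symmetric law $V=0$, and the criterion is $m-\frac12\log_2n\to\infty$. This confirms the scaling of \citet{sakr} in that case. For a law skewed of order $\alpha$, put
\begin{equation}\label{eq:L}
L=2^{\alpha m/(\alpha+1)} .
\end{equation}
Then $|V(x)|\asymp(x/L)^{\alpha+1}$ for $0<x\le h_02^m$. The criterion becomes $n/L^2\to0$, and $L^2$ is exponentially smaller than $4^m$.

\subsection{Variance Retention Ratio}
Second moments are also sensitive to rare runaways. For a skewed law, let $\beta_j=|b(2^{j-m})|$ and define
\begin{equation}\label{eq:I}
\Psi(\lambda)=\frac1{\sigma^2}\sum_{j\in\Z:\ 2^{j-m}\le h_0}2^j\Big(\sqrt{\beta_j^2+2\sigma^2\lambda}-\beta_j\Big),
\qquad I(n)=\sup_{\lambda\ge0}\big(\Psi(\lambda)-\lambda n\big).
\end{equation}

\begin{theorem}\label{thm:vrr}
Let $p$ be bounded, zero-mean and skewed of order $\alpha>1$.
\begin{enumerate}
\item[(a)] If $n/L^2\to0$, then
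\begin{equation}\label{eq:vrr}
\VRR=1+o(1)+\frac{4^m}{n}\,e^{-(1+o(1))I(n)},\qquad
\NMSE=o(1)+\frac{4^m}{n}\,e^{-(1+o(1))I(n)} .
\end{equation}
The first formula also holds for $\operatorname{Var}(\hs_n)/(n\sigma^2)$.
\item[(b)] If $c_0L^2\le n\le8^m$ for a fixed $c_0>0$, then $\VRR\asymp4^m/n$, with constants that may depend on $c_0$. If moreover $n/L^2\to\infty$, then $\Pr(\varsigma\hs_n\ge c\,2^m)\to1$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:vrr} contains the proof. In \eqref{eq:vrr}, the exponential is the probability of a runaway within $n$ steps, and $4^m$ is the order of its squared size. At $n\asymp L^2$ the VRR is of order $n^{1/\alpha}$. For $L^2\ll n\le 8^m$ the sign of the computed sum is asymptotically deterministic, although the sign of the exact sum is asymptotically a fair coin.

The two factors in \eqref{eq:vrr} balance at the length $n_c=n_c(m)$ defined by
\begin{equation}\label{eq:nc}
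I(n_c)=\frac{2\ln2}{\alpha+1}\,m .
\end{equation}

\begin{corollary}\label{cor:knee}
Under the assumptions of Theorem~\ref{thm:vrr}, $n_c\asymp L^2m^{-(\alpha-1)/(\alpha+1)}$. For every fixed $\varepsilon>0$,
\[
\begin{array}{ll}
\VRR\to1\text{ and }\NMSE\to0&\text{if } n\le(1-\varepsilon)n_c,\\[2pt]
\VRR\to\infty&\text{if } n\ge(1+\varepsilon)n_c\text{ and }n/4^m\to0,\\[2pt]
\VRR\to0&\text{if } n/4^m\to\infty .
\end{array}
\]
Consequently, for fixed $0<\delta<1$ and $n\to\infty$, the least width from which on every accumulator has $\NMSE\le\delta$ is
\begin{equation}\label{eq:width}
\frac{\alpha+1}{2\alpha}\log_2n+\frac{\alpha-1}{2\alpha}\log_2\log_2n+O(1).
\end{equation}
\end{corollary}
This corollary and the next two are proved in Appendix~\ref{app:cor}.

\subsection{VRR with Chunk Based Accumulations}
Chunking is a standard remedy for swamping \citep{wang,sakr}. We consider its idealized form, in which each group of $n_1$ terms is summed exactly and then added to the accumulator. With unbiased rounding, this multiplies the admissible length by a factor of order $n_1$. Against drift it can have no effect.

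\begin{corollary}\label{cor:chunk}
Let $p$ be as in Lemma~\ref{lem:examples}(ii), and fix $n_1$. An exact sum of $n_1$ terms is again skewed of order $3$. Its knee, counted in original terms, is $(1+o(1))\,n_c$.
\end{corollary}
The reason is that only very small terms have bits below the last place of the accumulator. A chunk rarely contains two of them, so each is rounded much as it would be without chunking.

\subsection{Accumulations with a Weak Signal}
The runaway does not depend on the mean being exactly zero. It can reverse a signal that exact summation detects reliably.

\begin{corollary}\label{cor:sign}
Let $p$ be as in Theorem~\ref{thm:vrr}, with $\varsigma=+1$. Replace each term independently by $-1$ with probability $\eta=\eta(m)$. If $\eta L\to0$, $\eta\sqrt n\to\infty$ and $n\le8^m$, then $\Pr(s_n<0<\hs_n)\to1$.
\end{corollary}

\subsection{Usage of Analysis}
Given the law of the terms, one evaluates \eqref{eq:b} once per binade. If the law is skewed, equations \eqref{eq:I} and \eqref{eq:nc} then give the asymptotic knee without simulating an accumulation. Table~\ref{tab} lists the resulting widths. Its last row applies to every $m_p$. Hence even the leading coefficient is not determined by $n$, $m_p$ and the zero-mean property.

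\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
Product terms & $\alpha$ & Mantissa bits, up to $O(1)$\\
\hline
$m_p$-bit terms of Lemma~\ref{lem:examples}(ii) & $3$ & $\frac23\log_2n+\frac13\log_2\log_2n$\\
The same, in exact chunks of fixed size & $3$ & $\frac23\log_2n+\frac13\log_2\log_2n$\\
Unrounded products of Lemma~\ref{lem:examples}(i) & $2$ & $\frac34\log_2n+\frac14\log_2\log_2n$\\
Signed powers of two of Lemma~\ref{lem:examples}(iii) & any $\alpha>1$ & equation \eqref{eq:width}\\
\hline
\end{tabular}
\caption{Widths needed for mean square accuracy. Unbiased rounding models give the leading term $\frac12\log_2n$ in every row.}
\label{tab}
\end{table}

These statements are asymptotic, and we report no training experiments. The exponent range also matters. If underflow forces all terms to be multiples of a fixed power of two, then $b(h)=0$ below that spacing and the law is not skewed in our sense. Theorem~\ref{thm:criterion} still applies to it, and gives the $\frac12\log_2n$ scaling in the limit.

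\section{Conclusion}
For bounded i.i.d.\ zero-mean terms, a round-to-nearest accumulator fails through swamping or through rounding drift, and in no other way. For skewed terms the drift acts first. It makes the VRR explode at a sharply defined length, and it raises the required width by a constant factor. Three natural questions remain: chunks of growing size that are themselves summed in reduced precision, dependent terms, and the effect of drift on the convergence of training.

\appendix
\section*{Appendix: Preliminaries and Assumptions}
We use only the assumptions of Section 2. The true one-step bias differs from $\beta$ for two reasons: it depends on the parity of the state, and the grid changes at each power of two. The next lemma supplies a correction for each effect.

Put $w(x)=u(|x|+1)$, and let $\cN$ be the set of points within distance $4R$ of $\pm2^j$ for some $j\ge0$. If $x\notin\cN$, then $[x-4R,x+4R]$ lies inside one binade. For a function $\phi$ on $F_m$ and a state $x$, write $\Delta\phi=\phi(\fl_m(x+p))-\phi(x)$.

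\begin{lemma}\label{lem:step}
There are a constant $w_0>0$ and functions $z,k$ on $F_m$ such that $z(0)=0$, $|z(x)-x|\le u|x|$ and $0\le k(x)\le Cu(|x|+1)^2$, and such that at every state with $w=w(x)\le w_0$,
\begin{align}
|\Delta z-p|+|\Delta k|&\le Cw,\label{eq:s1}\\
|\E\Delta z-\beta(x)|&\le C_1w\one_\cN(x),\label{eq:s2}\\
\E\Delta k&\ge w\one_\cN(x)-Cw|\beta(x)|.\label{eq:s3}
\end{align}
\end{lemma}
\begin{proof}
For a spacing $h$, let $b_0$ and $b_1$ be the contributions of non-ties and ties to $\E[h\rnd(p/h)-p]$. Then $b(h)=b_0+\rho b_1$ and $|b_1|\le h\tau/2$. Set $\gamma(h)=-2b_1/(\tau+2\omega)$, or $\gamma(h)=0$ if $\tau=0$. Thus $|\gamma(h)|\le h$. For $x\neq0$ and $h=\ulp(x)$, define
\[
z(x)=x+\gamma(h)\one_{\{x/h\text{ odd}\}}.
\]
The rounding error and both corrections are $O(w)$, so $|\Delta z-p|\le Cw$. This gives \eqref{eq:s2} on $\cN$, and also $\E(\Delta z)^2=\sigma^2+O(w)$. For $w_0\le1$, the values of $z$ before and after the step lie within $4R$ of $x$.

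Let $x\notin\cN$. A tie leads to an even state, and its error changes sign with the parity of $x/h$. A non-tie changes the parity exactly when $\rnd(p/h)$ is odd. Since $\E p=0$,
\[
\E\Delta z=\begin{cases}b_0+b_1+\gamma\omega&\text{if $x/h$ is even},\\ b_0-b_1-\gamma(\tau+\omega)&\text{if $x/h$ is odd}.\end{cases}
\]
Both expressions equal $b_0+\rho b_1$. This proves \eqref{eq:s2}.

Let $\varphi$ be the $C^1$ convex function that vanishes on $(-\infty,-8R]$ and has $\varphi''=\one_{[-8R,8R]}$. Put
\[
\Phi(y)=u\sum_{j\ge0}2^j\big(\varphi(y-2^j)+\varphi(-y-2^j)\big),\qquad k(x)=\frac{48R}{\sigma^2}\,\Phi(z(x)).
\]
Only indices with $2^j\le|y|+8R$ contribute. Hence $|\Phi'(y)|\le Cw(y)$ and $0\le\Phi(y)\le Cu(|y|+1)^2$, which gives the bounds on $k$ and $\Delta k$. If $x$ is within $4R$ of $\pm2^j$, then $\Phi''\ge u2^j\ge w/(6R)$ on $[x-4R,x+4R]$. Convexity and \eqref{eq:s2} give
\[
\E\Delta(\Phi\circ z)\ge\Phi'(z(x))\,\E\Delta z+\frac{w}{12R}\E(\Delta z)^2\one_\cN
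\ge-Cw|\beta|+\Big(\frac{\sigma^2}{12R}-Cw\Big)w\one_\cN .
\]
For small $w_0$ this implies \eqref{eq:s3}.
\end{proof}

The functions $y^\pm=z\pm C_1k$ therefore satisfy, when $w\le w_0$,
\begin{equation}\label{eq:y}
|\Delta y^\pm-p|\le Cw,\qquad \pm(\E\Delta y^\pm-\beta)\ge-Cw|\beta| .
\end{equation}
Also $|y^\pm(x)-x|\le Cu(|x|+1)^2$ for all $x$.

We now allow any starting state $\hs_0$, keeping $s_0=0$. Let $\zeta_r$ be the first time at which $|\hs_t|>r$, and put
\[
M_t=1+\max_{i\le t}|\hs_i|,\qquad D_t=\sum_{i<t}\beta(\hs_i).
\]
\begin{lemma}\label{lem:path}
Let $r\ge\max(1,|\hs_0|)$ and $w(r)\le w_0$. There is a nondecreasing process $N_t$ such that, for $t\le\zeta_r$,
\[
|\hs_t-\hs_0-s_t-D_t|\le CuM_t^2+CuM_t\sum_{i<t}|\beta(\hs_i)|+N_t ,
\]
and $\Pr(N_T\ge v)\le4\exp(-cv^2/(u^2r^2T))$ for all $T\ge1$ and $v>0$.
\end{lemma}
\begin{proof}
Take the Doob decompositions of $y^\pm(\hs_t)-s_t$, stopped at $\zeta_r$. By \eqref{eq:y}, the one with $y^+$ bounds $\hs_t-\hs_0-s_t-D_t$ from below, and the one with $y^-$ bounds it from above. Let $N_t$ be the running maximum of the absolute values of the two martingale parts. Their increments are at most $Cur$, so the maximal Azuma inequality gives the tail bound.
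\end{proof}

\section{Proof of Lemma~\ref{lem:examples}}\label{app:examples}
\textbf{(i)} Ties have probability zero. The function $\rnd(y)-y$ has the periodic antiderivative $-\frac12\operatorname{dist}(y,\Z)^2$, which vanishes at $0$. Integration by parts gives
\[
b(h)=h\int_0^\infty e_0(y/h)\psi(y)\,dy=\frac{h^2}{2}\int_0^\infty\operatorname{dist}(y/h,\Z)^2\,\psi'(y)\,dy .
\]
The mean of $\operatorname{dist}(\cdot,\Z)^2$ is $1/12$, and $\int_0^\infty\psi'=-\psi(0+)$. The Riemann--Lebesgue lemma for periodic functions finishes the proof.

\textbf{(ii)} Let $Q=2^{m_p}$ and $\fl=\fl_{m_p}$. Rounding is odd and commutes with scaling by $h$. All floats that are at least $Q$ are integers. Since $f(y)-f(-y)=(2f'(0)+o(1))y$,
\begin{equation}\label{eq:J}
b(h)=\big(2f'(0)J(\rho)+o(1)\big)h^3,\qquad J(\rho)=\int_0^Q y\,e_\rho(\fl(y))\,dy .
\end{equation}
Clearly $J\le Q^2$. We show that $J\ge1/192$ for every $\rho\in[0,1]$.

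Write $J=\sum_{x>0}\mu(x)e_\rho(x)$, where $\mu(x)=\int_{\fl(y)=x}y\,dy$. If $x$ is not a power of two and the local spacing is $d$, then $\mu(x)=xd$. The non-integer floats fall into four groups.
\begin{itemize}
\item The ties are $\frac12,\frac32,\dots,Q-\frac12$. Pair $2i+\frac12$ with $2i+\frac32$. Their errors are $-\rho/2$ and $\rho/2$, and $\mu$ is larger at the second point. Each pair contributes a nonnegative amount.
\item Pair the non-ties above $1$ as $i+v$ and $i+1-v$, with $0<v<\frac12$. Such a pair contributes $dv(1-2v)\ge0$.
\item The floats in $(\frac12,1)$ contribute $\sum d\,x(1-x)$. This is a right-endpoint Riemann sum of a decreasing function on $[\frac12,1]$. It is at least its value for $d=\frac14$, which is $\frac3{64}$.
\item A float below $\frac12$ has error $-x$. It arises only from $y\le\frac12(1-\frac1{4Q})$, and $\fl(y)\le(1+\frac1{2Q})y$. This group contributes at least $-\frac1{24}(1+\frac1{2Q})(1-\frac1{4Q})^3\ge-\frac1{24}$.
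\end{itemize}
Thus $J\ge\frac3{64}-\frac1{24}=\frac1{192}$.

\textbf{(iii)} Put $\Pr(p=2^{-i})=c\,2^{-(\alpha-1)i}$ for $i\ge1$, with $c$ small. Distribute the remaining mass between $-1$ and $0$ so that $\E p=0$. For $h\le1$, terms of magnitude at least $h$ have no error, the term $h/2$ has error $-\rho h/2$, and smaller terms are rounded to zero. Hence
\[
c\sum_{2^{-i}\le h/4}2^{-\alpha i}\le-b(h)\le c\sum_{2^{-i}\le h/2}2^{-\alpha i},
\]
and both sums are of order $h^\alpha$. \qed

\section{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}
\textbf{Removing the drift.} Let $H(x)=\int_0^xe^{-2V(y)}dy$. Fix $K\ge1$, let $t=t(m)$ satisfy $u\sqrt t\to0$, and put $r=K\sqrt t$ and $\zeta=\zeta_r$. Suppose that $|V|\le1$ on $[0,2r+4R]$. We claim that
\begin{equation}\label{eq:zv}
\E\max_{i\le t\wedge\zeta}\Big|H(\hs_i)-\sum_{j\le i}H'(\hs_{j-1})p_j\Big|\le C_K\,ut=o(\sqrt t).
\end{equation}

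Since $V$ is odd and is linear on each binade, $|x\beta(x)|\le4\sigma^2$ for $|x|\le r$. Hence $w|\beta|\le Cu$ there. Summing \eqref{eq:s3} up to $t\wedge\zeta$ gives
\[
\E\sum_{i<t\wedge\zeta}w(\hs_i)\one_\cN(\hs_i)\le\E k(\hs_{t\wedge\zeta})+Cut\le C_K\,ut .
\]
We have $H''=-2\beta H'/\sigma^2=O(w)$ near $x$, so $\Delta(H\circ z)=H'(x)p+O(w)$. If $x\notin\cN$, then $\beta$ is constant over the step, and Taylor's formula gives
\[
\E\Delta(H\circ z)=H'(z)\beta-\frac{\beta H'(z)}{\sigma^2}\big(\sigma^2+O(w)\big)+O(\beta^2)=O(w|\beta|)=O(u).
\]
So the increments $\Delta(H\circ z)-H'(x)p$ have conditional means whose absolute values sum to $O_K(ut)$ in expectation. By Doob's inequality, the maximum of their martingale part has $L^2$ norm $O(ur\sqrt t)=O_K(ut)$. Finally $H(z(x))-H(x)=O(ur)$. This proves \eqref{eq:zv}.

\textbf{(ii) implies (i).} Take any sequence $t\le n$ and fix $K$. By (ii), $H'\to1$ uniformly on the range used in \eqref{eq:zv}. With Doob's inequality this gives $\max_{i\le t\wedge\zeta}|\hs_i-s_i|/\sqrt t\to0$ in probability. Kolmogorov's inequality then gives $\limsup\Pr(\zeta\le t)\le4\sigma^2/K^2$. Let $K\to\infty$.

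\textbf{(i) implies (ii).} We proceed in three steps and pass to subsequences freely.

\emph{Step 1: $n/4^m\to0$.} Otherwise take $t=\lfloor c4^m\rfloor\le n$. By (i) and the central limit theorem, $\hs_t>6R2^m$ with positive probability. This contradicts \eqref{eq:cap}.

\emph{Step 2: for every $K$, $\max\{2^j|\beta(2^j)|:2^j\le K\sqrt n\}\to0$.} Suppose that $r=2^j\le K\sqrt n$ satisfies $r|\beta(r)|\ge\delta>0$. Then $r\to\infty$ because $|\beta(r)|\le ur$, and $ur\to0$ by Step 1. Put
\[
t=\Big\lfloor\frac{r^2}{2K^2}\Big\rfloor,\qquad T=\min\Big(t,\Big\lfloor\frac r{10|\beta(r)|}\Big\rfloor\Big).
\]
Then $t+T\le n$ and $c'r\le T|\beta(r)|\le r/10$ for some $c'>0$. By (i) and Donsker's theorem, with probability bounded below, $\hs_t\in[1.4r,1.6r]$ and $|s_{t+i}-s_t|\le r/10$ for all $i\le T$.

Restart Lemma~\ref{lem:path} at time $t$ with radius $2r$. For $i\le T$, up to and including the first exit from $[r,2r)$, it gives
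\[
\hs_{t+i}-\hs_t=s_{t+i}-s_t+i\beta(r)+o(r),
\]
uniformly and with probability tending to one. On the event above, the computed sum therefore stays in $[r,2r)$ for all $T$ steps, and its error changes by at least $c'r-o(r)$. This contradicts (i) at time $t$ or at time $t+T$.

\emph{Step 3.} Suppose that $|V|$ reaches a fixed $\delta\in(0,\frac12]$ on $[0,K\sqrt n]$. Let $r$ be the first point where it does. We may assume that $V(r)=v$ for a fixed $v=\pm\delta$. Again $r\to\infty$. Put $t=\lfloor r^2/K^2\rfloor\le n$.

By Step 2, $V$ changes by $o(1)$ over any bounded number of binades at this scale. So $V(x\sqrt t)\to v\operatorname{sgn}x$ for $x\ne0$, and $|V|\le\delta+o(1)$ on $[0,K'\sqrt t]$ for every fixed $K'$. Consequently, locally uniformly in $x$,
\[
H(x\sqrt t)/\sqrt t\to e^{-2v}x_+-e^{2v}x_- .
\]
By a diagonal argument, these facts and the $o(\sqrt t)$ bound in \eqref{eq:zv} remain valid with radius $K'\sqrt t$, where $K'\to\infty$ slowly enough. Let $\zeta$ be the corresponding exit time. The variable
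\[
W=t^{-1/2}\sum_{j\le t\wedge\zeta}H'(\hs_{j-1})p_j
\]
has mean zero and variance at most $e^4\sigma^2$. Since $|H(x)|\ge e^{-2}|x|$ on this range, \eqref{eq:zv} and Doob's inequality give $\Pr(\zeta\le t)\to0$. By (i), $\hs_t/\sqrt t$ converges in law to $X\sim N(0,\sigma^2)$. Hence $W$ converges in law to $e^{-2v}X_+-e^{2v}X_-$. By uniform integrability this limit has mean zero. That forces $v=0$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:vrr}}\label{app:vrr}
Replacing $p$ by $-p$ if necessary, assume $\varsigma=+1$. Then
\begin{equation}\label{eq:beta}
0\le\beta(x)\asymp|x|^\alpha/L^{\alpha+1}\qquad\text{for }u|x|\le h_0 .
\end{equation}
Note that $uL=2^{-m/(\alpha+1)}$ is exponentially small. Let $r\le m^{C}L$. By Lemma~\ref{lem:path}, outside an event of probability $\exp(-2^{cm})$,
\begin{equation}\label{eq:low}
\hs_t-\hs_0\ge s_t+(1-o(1))D_t-o(L)\qquad\text{for all }t\le\min(mL^2,\zeta_r),
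\end{equation}
where $D_t\ge0$. This is uniform over starting states with $|\hs_0|\le r$. The exceptional probability is negligible in every use below.

\subsection*{The runaway}
\begin{lemma}\label{lem:run}
There is a constant $w_1>0$ with the following property. Put $x_*=w_12^m$, and let $\hs_0=x\in[L,x_*]$. With probability at least $1-C\exp(-c(x/L)^{\alpha+1})-o(1)$, we have $\hs_t\ge x_*/4$ for all $t$ with $CL^{\alpha+1}x^{1-\alpha}\le t\le8^m$.
\end{lemma}
\begin{proof}
Run the accumulator until it leaves $(x/2,2x)$. If $w_1$ is small, then \eqref{eq:y} and \eqref{eq:beta} show that during this stage
\[
|y^+(\hs_t)-\hs_t|\le x/10,\qquad|\Delta y^+|\le C_2,\qquad\E\Delta y^+\ge\beta_*:=c\,x^\alpha/L^{\alpha+1}.
\]
Put $a=\beta_*/(2C_2^2)$. Then $\E e^{-a\Delta y^+}\le1-a\beta_*+a^2C_2^2=1-a\beta_*/2$. Hence $\exp(-ay^+(\hs_t)+a\beta_*t/2)$ is a supermartingale during the stage.

By optional stopping, the exit is downward with probability at most $e^{-0.3ax}$. The stage lasts more than $\lceil4x/\beta_*\rceil$ steps with probability at most $e^{-0.8ax}$. Here $ax\asymp(x/L)^{\alpha+1}$. Repeat from the exit point until $x_*$ is exceeded. The state at least doubles at each successful stage, so the durations and the failure probabilities sum to the stated bounds.

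To fall below $x_*/4$ afterwards, the accumulator must at some time be at a point $x'\in[x_*-2R,x_*]$ and then leave $(x'/2,2x')$ downward. A union bound over that time gives probability at most $8^m\exp(-c2^m)=o(1)$.
\end{proof}

\subsection*{Part (b)}
The upper bound on the VRR follows from \eqref{eq:cap}. Given $0<\varepsilon<1$, choose $K$ so large that the runaway from the level $KL$ takes at most $c_0L^2/2$ steps and fails with probability at most $\varepsilon$. Fix $a>0$ and use \eqref{eq:low} with $r=mL$. With probability $1-o(1)$ the exact sum stays above $-mL/2$ for $aL^2$ steps. Therefore
\[
\Pr\Big(\max_{t\le aL^2}\hs_t\ge KL\Big)\ge\Pr\Big(\max_{t\le aL^2}s_t\ge2KL\Big)-o(1).
\]
By Donsker's theorem, the right side has a positive limit for $a=c_0/2$, and this limit tends to one as $a\to\infty$. The strong Markov property and Lemma~\ref{lem:run} give both claims.

\subsection*{Part (a)}
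\emph{Step 1: scales.} For real $n$ with $L^2/m^2\le n\le L^2$, define
\[
\ell=L\,(L^2/n)^{1/(\alpha-1)},\qquad S=\ell^2/n=(L^2/n)^{(\alpha+1)/(\alpha-1)} .
\]
Then \eqref{eq:beta} reads $\beta(x)\asymp(\ell/n)(|x|/\ell)^\alpha$. Moreover $u\ell\to0$, $\ell/n\to0$ and $S\le m^C$. For $\lambda>0$ put
\[
v_j=\sqrt{\beta_j^2+2\sigma^2\lambda},\qquad\theta_j=\frac{v_j-\beta_j}{\sigma^2}=\frac{2\lambda}{v_j+\beta_j},\qquad T_j=\frac{2^j}{v_j}.
\]
These satisfy
\begin{equation}\label{eq:theta}
\theta_j\beta_j+\tfrac12\sigma^2\theta_j^2=\lambda,\qquad\Psi(\lambda)=\sum_j2^j\theta_j,\qquad\Psi'(\lambda)=\sum_jT_j .
\end{equation}
If $\sqrt\lambda=\kappa\ell/n$ with $\kappa$ fixed, summing two geometric series gives $\Psi'(\lambda)\asymp\kappa^{1/\alpha-1}n$ for large $m$, with constants independent of $\kappa$. Since $\Psi$ is concave, the supremum in \eqref{eq:I} is attained at some $\lambda\asymp(\ell/n)^2$. Fix this $\lambda$. Then
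\begin{equation}\label{eq:scales}
\sum_jT_j=n,\qquad I(n)=\sum_j\tfrac12\sigma^2\theta_j^2T_j\asymp\lambda n\asymp S,\qquad -I'(n)=\lambda\asymp I(n)/n .
\end{equation}
For the order of $I$, the term with $2^j\asymp\ell$ gives the lower bound, and $2^j\theta_j\le2\lambda T_j$ gives the upper bound. The latter inequality also shows that the binades not contained in $[\ell/K,K\ell]$ contribute at most $C(K^{-1}+K^{1-\alpha})S$ to $\Psi$.

In Steps 2 and 3 we assume in addition that $n=o(L^2)$. Then $S\to\infty$ and $L=o(\ell)$.

\emph{Step 2: for every $\varepsilon>0$ there is a $K$ such that, for large $m$,}
\begin{equation}\label{eq:up}
\Pr(\zeta_{K\ell}\le n)\le e^{-(1-\varepsilon)I(n)} .
\end{equation}
Define a continuous function $\vartheta$ as follows. On each binade $[2^j,2^{j+1}]\subset[\ell/K,K\ell]$, it vanishes within $2^j/K$ of either endpoint, equals $\theta_j$ at distance at least $2^{j+1}/K$ from both endpoints, and is linear in between. It vanishes elsewhere. Let $\Theta(y)=\int_0^y\vartheta$. For large $K$, Step 1 gives $\Theta(\infty)\ge\Psi(\lambda)-\varepsilon I/2$. Also $\vartheta=O(\sqrt\lambda)$, and its Lipschitz constant is $O_K(1/n)=o(\lambda)$.

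Consider a state $x$ with $|x|\le K\ell$. If $x\in\cN$, then $\Theta$ is constant near $x$, so $\Delta(\Theta\circ z)=0$. Otherwise $\Delta(\Theta\circ z)=\vartheta\,\Delta z+o(\lambda)$, with $\vartheta$ evaluated at $z(x)$. By Lemma~\ref{lem:step} and \eqref{eq:theta},
\[
\E e^{\Delta(\Theta\circ z)}=1+\vartheta\beta(x)+\tfrac12\sigma^2\vartheta^2+o(\lambda)\le1+(1+o(1))\lambda .
\]
So $\exp(\Theta(z(\hs_t))-(1+o(1))\lambda t)$ is a supermartingale up to $\zeta_{K\ell}$. An upward exit by time $n$ has probability at most
\[
\exp\big(-\Theta(\infty)+(1+o(1))\lambda n\big)\le\exp\big(-(1-\varepsilon/2-o(1))I\big).
\]
By \eqref{eq:low}, a downward exit requires $\min_{t\le n}s_t\le-K\ell/2$, apart from a negligible event. This has probability at most $\exp(-K^2S/(8R^2))$, which is below $e^{-2I}$ for large $K$. This proves \eqref{eq:up}.

\emph{Step 3: if $n\ge L^2/m$, then}
\begin{equation}\label{eq:down}
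\Pr(\hs_n\ge x_*/4)\ge e^{-(1+o(1))I(n)} .
\end{equation}
We first record a standard estimate. If $\theta\downarrow0$ and $\theta^2T\to\infty$, then
\begin{equation}\label{eq:tube}
\Pr\Big(\max_{t\le T}|s_t-\sigma^2\theta t|\le2R\sqrt T\Big)\ge\exp\big(-(1+o(1))\tfrac12\sigma^2\theta^2T\big).
\end{equation}
To see this, tilt the law of $p$ exponentially so that its mean is $\sigma^2\theta$. The tilting parameter is $(1+o(1))\theta$. Under the tilted law the event has probability at least $3/4$, by Kolmogorov's inequality. On the event, the likelihood ratio is $\exp(-(1+o(1))\frac12\sigma^2\theta^2T+O(\theta\sqrt T))$.

Fix a small $\varepsilon>0$. Choose powers of two $2^{j_0}\in(\varepsilon\ell/2,\varepsilon\ell]$ and $2^{j_1}\in[K\ell,2K\ell)$, with $K$ a large constant. We steer the accumulator upward in a bounded number of stages, restarting at each hitting time and using \eqref{eq:low} with $r=m\ell$. In each stage the tube in \eqref{eq:tube} has width $O(\sqrt n)=o(\ell)$.

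For the first stage, take $\sigma^2\theta=\ell/n$ and $T=\lceil2\varepsilon n\rceil$. By \eqref{eq:low} and \eqref{eq:tube}, the level $2^{j_0}$ is reached within $T$ steps with probability at least $e^{-C\varepsilon S}$.

Now let $j_0\le j<j_1$, and start in $[2^j,2^j+2R]$. Take $\theta=\theta_j$ and $T=\lceil(1+\varepsilon)T_j\rceil$. Here $\theta_j\asymp\ell/n$ and $T_j\asymp n$, with constants depending on $\varepsilon$ and $K$. Suppose that the events in \eqref{eq:tube} and \eqref{eq:low} hold but $2^{j+1}$ is not reached within $T$ steps. Then, for $t\le T$,
\[
\hs_t\ge2^j+\sigma^2\theta_jt+(1-o(1))D_t-o(\ell).
\]
This inequality also rules out an exit below $-r$. Since $D_t\ge0$, the state lies in $[2^j,2^{j+1})$ at all times after the first $o(n)$ steps. Hence $D_T\ge\beta_j(T-o(n))$, and
\[
\hs_T\ge2^j+v_jT-o(\ell)\ge(2+\varepsilon)2^j-o(\ell),
\]
a contradiction. So this stage succeeds within $T$ steps with probability at least $\exp(-(1+\varepsilon+o(1))\frac12\sigma^2\theta_j^2T_j)$.

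From the level $2^{j_1}$, Lemma~\ref{lem:run} succeeds with probability $1-o(1)$. It takes at most $CK^{1-\alpha}n\le\varepsilon n$ steps if $K$ is large. Multiply the probabilities and use \eqref{eq:scales}. With probability at least $e^{-(1+C\varepsilon)I(n)}$, we have $\hs_t\ge x_*/4$ for all $(1+5\varepsilon)n\le t\le8^m$.

Apply this with $n/(1+5\varepsilon)$ in place of $n$. By the last relation in \eqref{eq:scales}, this changes $I$ by a factor $1+O(\varepsilon)$. Since $\varepsilon$ is arbitrary, \eqref{eq:down} follows.

\emph{Step 4: paths that do not run away.} Now let $n=o(L^2)$ be arbitrary, and put $n'=\max(n,\lceil L^2/m\rceil)$. Take $\ell$ and $K$ from Steps 1 and 2 for the length $n'$, and let $\zeta=\zeta_{K\ell}$. For $t\le n\wedge\zeta$ we have $D_t\le CM_t(M_t/\ell)^{\alpha-1}$. Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:good}
|\hs_t-s_t|\le CM_t\big((M_t/\ell)^{\alpha-1}+uM_t\big)+N_n .
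\end{equation}
Let $U=1+\max_{t\le n}|s_t|+N_n$. All moments of $U/\sqrt n$ are bounded, and $\E N_n^2=o(n)$ because $u\ell\to0$.

For a small constant $\delta$, \eqref{eq:good} implies $M_t\le2U$ as long as $M_t\le\delta\ell$. The process $M_t$ grows by at most $2R$ per step and is at most $K\ell+2R+1$ up to time $\zeta$. Hence $M_{n\wedge\zeta}\le C_KU$, whether or not it passes $\delta\ell$. Substituting this in \eqref{eq:good} and using $\sqrt n=o(\ell)$ gives
\[
\E\big[(\hs_n-s_n)^2;\ \zeta>n\big]=o(n).
\]

By \eqref{eq:up}, $\Pr(\zeta\le n)\le e^{-(1-\varepsilon)I(n')}\to0$, and so $\E[s_n^2;\zeta\le n]=o(n)$. Put $B=\E[\hs_n^2;\zeta\le n]$. We obtain
\[
\E\hs_n^2=n\sigma^2+o(n)+B,\qquad \tfrac12B-o(n)\le\E(\hs_n-s_n)^2\le2B+o(n).
\]
The Cauchy--Schwarz inequality also gives $(\E\hs_n)^2=o(n)+o(B)$, which yields the claim about the variance once $B$ is determined.

By \eqref{eq:cap}, $B\le C4^me^{-(1-\varepsilon)I(n')}$. If $n<n'$, then $I(n)\ge I(n')\asymp m^{(\alpha+1)/(\alpha-1)}$, so $B$ and the exponential term in \eqref{eq:vrr} are both $o(1)$. If $n=n'$, then \eqref{eq:down} gives $B\ge c4^me^{-(1+o(1))I(n)}$. Since $I(n)\to\infty$, constant factors can be absorbed into the exponent. Letting $\varepsilon\to0$ slowly proves \eqref{eq:vrr}. \qed

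\section{Proofs of the Corollaries}\label{app:cor}
\textbf{Corollary~\ref{cor:knee}.} The function $I$ is continuous, and strictly decreasing where it is positive. So \eqref{eq:nc} defines $n_c$, and its order follows from $I\asymp S$.

For $L^2/m\le n\le L^2$ we have $\ln(4^m/n)=(1+o(1))I(n_c)$. For small $\varepsilon$, \eqref{eq:scales} gives
\[
I((1-\varepsilon)n_c)\ge(1+c\varepsilon)I(n_c),\qquad I((1+\varepsilon)n_c)\le(1-c\varepsilon)I(n_c).
\]
For $n<L^2/m$ the exponential term in \eqref{eq:vrr} is $o(1)$. Theorem~\ref{thm:vrr}(a) therefore gives the first case, and the second case when $n=o(L^2)$. Passing to subsequences, part (b) covers the rest of the second case. The third case follows from \eqref{eq:cap}.

Finally, $\VRR\to\infty$ implies $\NMSE\to\infty$, and
\[
\log_2n_c=\frac{2\alpha}{\alpha+1}\,m-\frac{\alpha-1}{\alpha+1}\log_2m+O(1).
\]
Let $m_*$ be the sum of the first two terms of \eqref{eq:width}, and let $C$ be large. Every $m\ge m_*+C$ has $n\le n_c/2$. The width $m=\lfloor m_*-C\rfloor$ has $n\ge2n_c$ and $n=o(4^m)$. This proves \eqref{eq:width}. \qed

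\medskip\noindent
\textbf{Corollary~\ref{cor:chunk}.} Since $f\ge0$ and $f'(0)\ne0$, we have $f(0)>0$. Call a term small if $|Z|<2^{m_p+1}h$, an event of probability $O(h)$. Every other term is a multiple of $2h$, so it affects neither the rounding error, nor ties, nor parity.

The tie and odd probabilities of a chunk sum are therefore $n_1\tau+O(h^2)$ and $n_1\omega+O(h^2)$. As $\tau\asymp h$, its parameter $\rho$ differs from that of $p$ by $O(h)$. The function $J$ is affine in $\rho$. By \eqref{eq:J}, chunks with exactly one small term contribute $(1+o(1))n_1b(h)$ to the drift.

For chunks with two or more small terms, write the density of each small term as $f(0)+O(h)$. The product of the constant parts contributes zero, because $e_\rho$ is odd. The remainder contributes $O(h^4)$.

So the chunk sum has drift $(1+o(1))n_1b(h)$ and variance $n_1\sigma^2$. Multiplying $\beta_j$, $\sigma^2$ and $\lambda$ by $n_1$ leaves $\Psi$ unchanged. By Step 1 of Appendix~\ref{app:vrr}, binades with vanishing spacing account for all but a fraction $o(1)$ of $\Psi$, and $\Psi\asymp I$ at the maximizer. Hence, for $n\asymp n_c$, the rate function of $n/n_1$ chunks is $(1+o(1))I(n)$. The last relation in \eqref{eq:scales} gives the claim. \qed

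\medskip\noindent
\textbf{Corollary~\ref{cor:sign}.} Keep the functions $\beta$ and $y^+$ of the original law. The bound $|\Delta y^+-p|\le Cw$ holds for every value of the term in $[-R,R]$, including $-1$. The conditional mean of $\Delta y^+-p$ is now at least $(1-\eta)(1-Cw)\beta-C\eta w$. The proof of \eqref{eq:low} thus goes through for the modified terms.

In Lemma~\ref{lem:run}, $\E\Delta y^+$ changes by $O(\eta)$. This is $o(\beta_*)$, because $\beta_*\ge c/L$, so that lemma remains valid. Over $aL^2$ steps the mean of the exact sum is $o(L)$, so its Donsker limit is unchanged. The assumptions imply $n/L^2\to\infty$, and the proof of Theorem~\ref{thm:vrr}(b) gives $\Pr(\hs_n>0)\to1$.

The exact sum has mean $-\eta n$ and variance $O(n)$. Since $\eta\sqrt n\to\infty$, Chebyshev's inequality gives $\Pr(s_n<0)\to1$. \qed

\end{document}
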